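\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Fp}{\mathbb{F}_p}

\title{The Size of Linear Programs for Model-Free Bounds\\on Forward-Starting and Asian Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how large a linear program must be to compute model-free no-arbitrage bounds for a book of path-dependent options. We consider one asset on a uniform mesh of $m$ prices. The book consists of calls of all strikes on finitely many integer linear combinations of the fixings, and includes the vanilla calls. Iterated concave envelopes give a linear program of size $O(\sum_k m^{\rho_k})$, where $\rho_k$ counts the linearly independent state variables at date $k$. For bounded tenors and weights, we prove that any one linear program which prices all portfolios in the book exactly has size $\Omega(\sum_k m^{\rho_k-\delta})$, for every $\delta>0$. The bound is unconditional and extends to convex programs built from constraints of bounded dimension. In particular, the exponent in Miller's program of size $O(nm^{d+1})$ is optimal already for forward-starting calls. For a fixed book, we also find the limiting exponent at small fixed accuracy, which can be far lower.
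\end{abstract}

\noindent\textbf{Key words.} Robust optimization, model-free bounds, super-replication, state variables, extension complexity.

\medskip
\noindent\textbf{AMS subject classifications.} 91G20, 90C05, 90C25, 68Q17.

\section{Introduction}

This paper asks whether the state variables used to price path-dependent options can be avoided by a better choice of linear program. Miller \cite{Miller} showed that model-free bounds for pay-offs which look back $d$ periods are computed, on $n$ dates and a mesh of $m$ prices, by one linear program of size $O(nm^{d+1})$. He proposed treating other exotic derivatives by adding state variables. Each such variable multiplies the size by a factor of order $m$, although the number of traded options is only linear in $m$. We show that for calls on linear combinations of the fixings, priced exactly on a uniform mesh, none of these factors can be saved.

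We measure prices in ticks, so that the mesh is $\Lambda:=\{1,\ldots,m\}$, and we fix $x_0\in\Lambda\cap[m/4,3m/4]$. Let $\mathcal Q$ be the set of laws of $\Lambda$-valued martingales $X=(X_1,\ldots,X_n)$ started from $X_0=x_0$. The problem of interest is
\begin{equation}\label{eq:primal}
\begin{array}{cl}
\sup\limits_{\Q\in\mathcal Q} & \E^\Q[f(X)]\\
\text{s.t.} & \E^\Q[g(X)]\geq0\text{ component-wise},
\end{array}
\end{equation}
where $f$ is the pay-off to be bounded and the vector $g$ records bid and ask quotes.

A \emph{book} is a finite set $\mathcal L$ of non-zero linear forms $\ell(y)=\sum_{k=1}^n\ell_ky_k$ with integer weights which contains the coordinates $y_1,\ldots,y_n$. We say that $\ell$ \emph{involves} date $k$ if $\ell_k\ne0$. The book has \emph{tenor} at most $d$ if any two dates involved in one form differ by at most $d$. We take $f$ and the components of $g$ from the space $\mathcal F$ of portfolios of calls $(\ell(X)-K)^+$ with $\ell\in\mathcal L$ and $K\in\mathbb Z$. Equivalently, $\mathcal F$ consists of all functions on $\Lambda^n$ of the form $f(y)=\sum_{\ell\in\mathcal L}f_\ell(\ell(y))$. Vanilla, forward-starting, average-price and average-strike calls are all of this kind. Put
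\[
\Pi(f):=\max_{\Q\in\mathcal Q}\E^\Q[f(X)],\qquad \mathcal K:=\{f\in\mathcal F:\Pi(f)\leq0\}.
\]
If \eqref{eq:primal} is feasible, then by linear programming duality its value is
\[
\min\{c:\ f+\lambda\cdot g-c\in\mathcal K,\ \lambda\geq0\}.
\]
A description of the cone $\mathcal K$ therefore solves \eqref{eq:primal} for all pay-offs and quotes at once.

Miller's method gives one such description. Let $\mathcal L_k$ be the set of forms which involve some date $j\geq k$, and let $\ell^{<k}(y):=\sum_{j<k}\ell_jy_j$ be the part of $\ell$ accrued before date $k$. The state at date $k$ consists of the price and the vector $\sigma=(\ell^{<k}(y))_{\ell\in\mathcal L_k}$, whose range over $\Lambda^n$ we call $\Sigma_k$. The number of independent state variables is
\[
\rho_k:=1+\dim\operatorname{span}\{\ell^{<k}:\ell\in\mathcal L_k\}.
\]
For $\sigma\in\Sigma_k$ and $y\in\Lambda$, write $\sigma\oplus y:=(\sigma_\ell+\ell_ky)_{\ell\in\mathcal L_{k+1}}$. With $\phi_{n+1}:=0$, the constraints are
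\begin{equation}\label{eq:LP}
\begin{array}{ll}
\phi_1(x_0,0)\leq0,&\\[2pt]
\phi_k(y,\sigma)\geq\sum\limits_{\ell\in\mathcal L_k\setminus\mathcal L_{k+1}}f_\ell(\sigma_\ell+\ell_ky)+\phi_{k+1}(y,\sigma\oplus y)&\text{for }y\in\Lambda,\\[2pt]
2\phi_k(y,\sigma)\geq\phi_k(y-1,\sigma)+\phi_k(y+1,\sigma)&\text{for }1<y<m,
\end{array}
\end{equation}
for all $k\in\{1,\ldots,n\}$ and $\sigma\in\Sigma_k$.

We compare \eqref{eq:LP} with the following class of programs. A \emph{formulation} of a set, of \emph{width} $s$ and \emph{size} $R$, expresses the set as an affine image of
\[
\{z:\ P_r(z)\in\mathcal C_r\text{ for }r=1,\ldots,R\}.
\]
Here $z$ ranges over a finite-dimensional affine space, each $P_r$ is an affine map into $\mathbb R^s$, and each $\mathcal C_r\subset\mathbb R^s$ is convex. Auxiliary variables and linear equations are not counted, and the coefficients are arbitrary real numbers. A linear program with $R$ inequalities has width one and size $R$. Width three allows exponential cones and three-dimensional second-order cones.

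Our main result is that \eqref{eq:LP} has the best possible exponent.

\begin{thm}\label{thm:exact}
Fix integers $d,H,s\geq1$ and $\delta>0$. There are constants $c,C,m_0>0$ such that the following holds for every $n$, every $m\geq m_0$, and every book of tenor at most $d$ whose weights are at most $H$ in absolute value.
\begin{enumerate}
\item[(a)] The linear program \eqref{eq:LP} is a formulation of $\mathcal K$ of size at most $C\sum_{k=1}^nm^{\rho_k}$.
\item[(b)] Every formulation of $\mathcal K$ of width $s$ has size at least $c\sum_{k=1}^nm^{\rho_k-\delta}$.
\end{enumerate}
\end{thm}

Our second result shows what can be gained by accepting a pricing error. Let $\|f\|$ be the least value of $\sum_\ell\|f_\ell\|_\infty$ over all representations of $f$. We call a set $\mathcal K'$ \emph{$\epsilon$-accurate} if
\[
\{f\in\mathcal F:\Pi(f)\leq-\epsilon\|f\|\}\subset\mathcal K'\subset\mathcal K .
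\]
Such a set produces only valid super-hedges, and for $\epsilon\leq1/2$ it overestimates $\Pi(f)$ by at most $4\epsilon\|f\|$. Join two dates in $\{k,\ldots,n\}$ if some form involves both, and let $J_k$ be the connected component of $k$. Let $\mathcal E_k$ be the set of forms which involve a date in $J_k$, and define
\[
\tau_k:=1+\dim\operatorname{span}\{\ell^{<k}:\ell\in\mathcal E_k\},\qquad\tau:=\max_k\tau_k.
\]

\begin{thm}\label{thm:approx}
Fix a book. The following statements hold for all sufficiently large $m$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a constant $C$ such that some $\epsilon$-accurate set is described by a linear program of size at most $Cm^\tau(\log m)^C$.
\item[(b)] For every $\delta>0$ and $s\geq1$ there are $\epsilon,c>0$ such that every width-$s$ formulation of an $\epsilon$-accurate set has size at least $cm^{\tau-\delta}$. For an $\epsilon m^{-2}$-accurate set, the size is at least $cm^{\max_k\rho_k-\delta}$.
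\end{enumerate}
\end{thm}

Linear and convex programs for model-free bounds have a large literature; see \cite{BHP,Kahale,Badikov,GuoObloj}. State variables for path-dependent pay-offs are used in \cite{Kahale,CoxKallblad,Engstrom}, and Theorem~\ref{thm:exact}(a) is a routine adaptation of \cite{Miller}. The growth of these programs with the number of dates is a recognized obstacle \cite{CheLimSun}. We know of no earlier result showing that every program must pay for the state variables.

The main technique comes from the theory of extended formulations. Yannakakis \cite{Yannakakis} reduced lower bounds for linear programs to non-negative matrix factorization; see \cite{GPT,FawziParrilo} for other cones. Our test functional is modelled on the corruption argument for set disjointness \cite{Razborov,FMPTW}. The passage from a finite obstruction to a polynomial lower bound follows the plan of the lifting theorems in \cite{CLRS,LRS}, and our spread sets are a linear version of the dense sets of \cite{GLMWZ,KMR}. Those theorems transform each variable separately. We cannot do so, because an option on $\ell(X)$ sees only the value of $\ell$. We instead apply one random linear map to all the variables, and prove a lifting theorem for this setting with an arbitrarily small loss in the exponent.

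\section{Some Concrete Examples}

We now compute the exponents for three kinds of book.

\subsection{Forward-Starting Call Options}

Let the book consist of the coordinates and the forms $y_j-y_i$ with $0<j-i\leq d$. The accrued parts at date $k$ span the previous $\min(k-1,d)$ fixings, so
\[
\rho_k=\tau_k=\min(k,d+1).
\]
The book contains $O(ndm)$ linearly independent calls. For $n\geq2d$, however, every exact linear program has at least $c\,n\,m^{d+1-\delta}$ inequalities. The program of \cite{Miller} handles all sums of functions of $d+1$ consecutive fixings with $O(nm^{d+1})$ inequalities. Its exponent therefore cannot be improved by specializing to forward-starting calls.

The case $n=2$, $d=1$ is the first example of \cite{Miller}, with all strikes allowed. It already requires $m^{2-o(1)}$ inequalities.

\subsection{Asian Options}

An average-price call with averaging period $\{a,\ldots,b\}$ corresponds to the form $y_a+\cdots+y_b$. For a book of such options and vanilla calls,
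\[
\rho_k=\tau_k=1+\#\{a:\ \text{the book has an averaging period }\{a,\ldots,b\}\text{ with }a<k\leq b\}.
\]
A fixed book of Asian options with a common start date thus needs a program of size $m^{2+o(1)}$, however many maturities it contains. If at most $q$ different start dates are in use at one time, and this number is attained, the size is $m^{q+1+o(1)}$.

\subsection{Staggered Forward-Starting Options}

Let $n=2q$, and take the coordinates together with $y_{q+i}-y_i$ for $i=1,\ldots,q$. No two of these forward-starting options share a date. Without the martingale condition, the problem would split into $q$ problems on two dates each.

Here $\rho_{q+1}=q+1$, whereas $\tau=2$. Exact pricing needs a program of size $m^{q+1+o(1)}$, while any fixed accuracy is achieved with size $m^{2+o(1)}$. In classical multi-marginal transport, bounded treewidth of the cost gives polynomial-time algorithms \cite{Altschuler}. In this example the graph of the cost is a matching, and the exponent is still unbounded.

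\section{Proof of Main Results}

We first prove the two upper bounds. The lower bounds then rest on three ideas:
\begin{enumerate}
\item On a binary tree of prices, the forms of the book support a non-negative function whose zeros lie in every direction of a $\rho_k$-dimensional space.
\item Composing this function with a random linear map gives a matrix which is not a short sum of non-negative matrices of low rank.
\item This matrix is realized, up to a small error, by expectations of portfolios under martingale measures.
\end{enumerate}

We call a martingale \emph{binomial} if each of its one-step conditional laws has at most two atoms. Every law on $\Lambda$ is a mixture of laws with the same mean and at most two atoms. By making this choice independently for each history, we see that every element of $\mathcal Q$ is a mixture of binomial martingales.

\subsection{Construction of the Linear Programs}

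\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Suppose that \eqref{eq:LP} holds, and let $\sigma_k$ be the state vector along the path $X$. Jensen's inequality and backward induction give
\[
\E^\Q\Big[\sum_{\ell\in\mathcal L_k}f_\ell(\ell(X))\,\Big|\,X_0,\ldots,X_{k-1}\Big]\leq\phi_k(X_{k-1},\sigma_k)
\]
for every $\Q\in\mathcal Q$. Hence $\Pi(f)\leq0$.

Conversely, let $\Pi(f)\leq0$. Define $\phi_k(\cdot,\sigma)$ recursively as the least concave majorant on $\Lambda$ of the right side of the second constraint. Each of its values is attained by a law with the required mean. These laws define a martingale under which $f$ has expectation $\phi_1(x_0,0)$, so the first constraint also holds. Finally, $|\Sigma_k|\leq(2dHm+1)^{\rho_k-1}$ and $\rho_k\leq d+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Let $\eta:=\epsilon/(5n)$. Partition $\Lambda$ into $O(\log m)$ cells, on each of which both $y-1$ and $m-y$ vary by a factor of at most $1+\eta$. The two endpoints form cells by themselves.

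Represent a binomial martingale on the complete binary tree of depth $n$, with prices $y_v$ at the nodes and probabilities $\pi_\omega$ at the leaves. Its \emph{class} records the cell of each $y_v$, and each $\pi_\omega$ rounded down to a multiple of $2^{-n}\eta$. There are $(\log m)^{O(1)}$ classes. For each class $\mathfrak c$, fix a representative martingale with leaf probabilities $\pi^{\mathfrak c}_\omega$, and put
\[
\Phi_{\mathfrak c}(f):=\max\sum_\omega\pi^{\mathfrak c}_\omega f(y_{\omega|1},\ldots,y_{\omega|n}).
\]
Here $\omega|k$ is the ancestor of $\omega$ at depth $k$, and each $y_v$ ranges freely over its cell. We claim that
\begin{equation}\label{eq:classes}
\Pi(f)-\eta\|f\|\leq\max_{\mathfrak c}\Phi_{\mathfrak c}(f)\leq\Pi(f)+4n\eta\|f\|.
\end{equation}
The first inequality follows by taking the class of an optimal binomial martingale.

For the second, take any prices in the prescribed cells, with $x_0$ at the root. Let $\bar y_v$ be the mean of the prices at the children of $v$ under the representative's transition probabilities. Then
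\[
\bar y_v-1\leq(1+\eta)^2(y_v-1),\qquad m-\bar y_v\leq(1+\eta)^2(m-y_v).
\]
We can therefore restore the martingale property at $v$ by an absorbing jump to $1$ or to $m$ of probability at most $2\eta$. These corrections change the expectation by at most $4n\eta\|f\|$, which proves \eqref{eq:classes}.

By \eqref{eq:classes}, the constraints $|f_\ell|\leq\beta_\ell$ and $\Phi_{\mathfrak c}(f)\leq-\eta\sum_\ell\beta_\ell$, for all $\ell$ and $\mathfrak c$, describe an $\epsilon$-accurate set. We express each constraint on $\Phi_{\mathfrak c}$ by variable elimination \cite{Dechter}, taking the nodes in order of decreasing depth. At a node $v$ of depth $k$, collect all remaining terms whose arguments involve $y_v$. Replace them by a new unknown function $\psi_v$ of $(\ell^{<k})_{\ell\in\mathcal E_k}$, evaluated along the path to $v$. Require $\psi_v$ to dominate their sum for every $y_v$ in its cell.

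We must check that the collected terms depend only on $y_v$ and the arguments of $\psi_v$. A collected original term comes from a form whose last date is $k$, and this form lies in $\mathcal E_k$. A collected term $\psi_{v'}$ of depth $j>k$ has arguments which involve date $k$ and no later date. Some form of $\mathcal E_j$ then involves $k$, so $J_j\subset J_k$ and $\mathcal E_j\subset\mathcal E_k$. Moreover, $\ell^{<j}=\ell^{<k}+\ell_ky_k$ for $\ell\in\mathcal E_j$, as required.

At the end only scalar unknowns remain, and the least feasible value of their sum is $\Phi_{\mathfrak c}(f)$. Each elimination uses $O(m^{\tau_k})$ inequalities, which proves the result.
\end{proof}

\subsection{A Non-Negative Function on a Tree}\label{sec:tree}

We isolate the algebraic data used in both lower bounds. A \emph{pattern of rank $\rho$} consists of integers $0\leq b\leq N$, a set $J\subset\{b,\ldots,N\}$ containing $b$, and a finite set $\mathcal E$ of linear forms. The variables of these forms are indexed by the \emph{levels} $0,\ldots,N$, and their weights are integers of absolute value at most $H$. We require the following.
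\begin{enumerate}
\item[(P1)] Each form in $\mathcal E$ involves a level in $J$.
\item[(P2)] The set $J$ is connected if two of its levels are joined whenever a form in $\mathcal E$ involves both.
\item[(P3)] The forms $\ell^{<b}$, $\ell\in\mathcal E$, span a space of dimension $\rho-1$.
\end{enumerate}

Fix a pattern and a number $\theta\in(0,1/2)$. Let $V$ be the tree of binary words of length at most $N$. We write $|v|$ for the length of a word and $\omega|i$ for the prefix of $\omega$ of length $i$. A form $\ell\in\mathcal E$ and a leaf $\omega$ give the form
\[
\ell^\omega(z):=\sum_{i=0}^N\ell_iz_{\omega|i}
\]
in variables $(z_v)_{v\in V}$. Let $\mathcal M$ consist of all these forms and all the coordinates $z_v$.

By (P3), there are levels $i_1<\cdots<i_{\rho-1}<b$ for which the columns $(\ell_{i_a})_{\ell\in\mathcal E}$ are linearly independent. Choose a prime $p>(H+1)^{N+1}$ so large that they remain independent modulo $p$, and that
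\begin{equation}\label{eq:base}
p\geq L^{1-\theta},\qquad\text{where }L:=2(N+1)Hp.
\end{equation}

For $a<\rho$, let $v_a:=0^{i_a}$, and let $\omega_a$ be the leaf whose only $1$ is in position $i_a+1$. Let $\omega_\rho:=0^N$. Define
\[
Y_a:=\{\omega_a|j:j\in J\},\qquad U_a:=\{v_a\}\cup Y_a\quad(a<\rho),\qquad U_\rho:=Y_\rho,\qquad o_a:=\omega_a|b.
\]
The sets $U_a$ are disjoint. The path to $\omega_a$ meets their union in exactly $\{v_1,\ldots,v_{a-1}\}\cup U_a$.

Let $\Xi\subset\Fp^V$ be the $\rho$-dimensional space of vectors given by
\[
\xi_v=\alpha_a(H+1)^{|v|}\ \text{ for }v\in U_a,\qquad \xi_v=0\ \text{ elsewhere},
\]
with $\alpha\in\Fp^\rho$. The \emph{type} of a non-zero $\xi\in\Xi$ is the least $a$ with $\alpha_a\neq0$. A vector $\zeta\in\Fp^V$ is a \emph{part} of $\xi$ if $\mu(\zeta)\in\{0,\mu(\xi)\}$ for every $\mu\in\mathcal M$. The part is \emph{rooted} if $\zeta_{o_a}\neq0$, where $a$ is the type of $\xi$.

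\begin{lem}\label{lem:collide}
If $\zeta$ and $\zeta'$ are rooted parts of non-zero vectors $\xi,\xi'\in\Xi$, then some $\mu\in\mathcal M$ is non-zero at both $\zeta$ and $\zeta'$.
\end{lem}

\begin{proof}
Let $\xi$ have type $a$. On the path to $\omega_a$, its support is exactly $U_a$. Since $\mathcal M$ contains the coordinates, we have $\zeta_v\in\{0,\xi_v\}$ for every $v$.

For $\ell\in\mathcal E$, the numbers $\ell^{\omega_a}(\zeta)$ and $\ell^{\omega_a}(\xi-\zeta)$ are therefore complementary sub-sums of
\[
\alpha_a\sum_{v\in U_a:\ \ell_{|v|}\neq0}\ell_{|v|}(H+1)^{|v|},
\]
and one of them vanishes. No non-empty sub-sum vanishes. Indeed, after removing the factor $\alpha_a$, it is an integer of absolute value less than $p$, and it is non-zero because its first weight is not divisible by $H+1$. Thus $\zeta$ is non-zero either at all the nodes of $U_a$ involved in $\ell^{\omega_a}$, or at none of them.

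These forms connect $U_a$, by (P1), (P2) and, when $a<\rho$, the fact that column $i_a$ is non-zero. Since $\zeta$ is rooted, $\zeta=\xi$ on $U_a$. In particular, all coordinates in $U_a$ and all forms $\ell^{\omega_a}$ are non-zero at $\zeta$. The same holds for $\zeta'$, with the type $a'$ of $\xi'$.

If $a=a'$, the coordinate $o_a$ proves the lemma. Suppose that $a<a'$ and that the conclusion fails. Then $\zeta$ vanishes on $Y_{a'}$, and $\ell^{\omega_{a'}}(\zeta)=0$ for all $\ell\in\mathcal E$. Hence
\[
\sum_{j\leq\min(a',\rho-1)}\ell_{i_j}\zeta_{v_j}=0\qquad\text{for all }\ell\in\mathcal E.
\]
Independence of the columns gives $\zeta_{v_a}=0$, a contradiction.
\end{proof}

We next set
\[
\theta':=\theta/\rho,\qquad N_0:=\lceil\rho/\theta'\rceil,\qquad\kappa:=N_0|V|.
\]
Erd\H{o}s \cite{Erdos} proved that there are finite graphs with arbitrarily large girth and chromatic number. Take one with girth greater than $|V|+1$ and chromatic number greater than $p^\kappa$. Form a disjoint union of copies of it, one for each non-zero $\xi\in\Xi$.

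Let $t$ be the total number of vertices and let $G:=\Fp^t$. To each edge $\{i,j\}$, with $i<j$, assign the vector $g=e_i-e_j\in G$, and write $\xi(g)$ for the label of its copy. The set $\mathcal G$ of these vectors has two properties.
\begin{enumerate}
\item[(G1)] Any $|V|+1$ or fewer of them are linearly independent, since the edges form a forest.
\item[(G2)] For each non-zero $\xi\in\Xi$, every subspace of $G$ of codimension at most $\kappa$ contains some $g\in\mathcal G$ with $\xi(g)=\xi$. Otherwise the cosets of the $e_i$ would properly colour that copy with at most $p^\kappa$ colours.
\end{enumerate}
For $g\in\mathcal G$, put $Z^g:=(\xi(g)_v\,g)_{v\in V}\in G^V$. These points are distinct and non-zero. A form $\mu\in\mathcal M$ acts on $Z\in G^V$ and takes a value in $G$.

\begin{lem}\label{lem:F}
There are functions $F_\mu:G\to\mathbb R$ such that $F(Z):=\sum_{\mu\in\mathcal M}F_\mu(\mu(Z))$ satisfies
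\[
F\geq0,\qquad F(0)=1,\qquad F(Z^g)=0\ \text{ for all }g\in\mathcal G.
\]
\end{lem}

\begin{proof}
Let $A_\mu:=\{0\}\cup\{\mu(\xi(g))\,g:g\in\mathcal G\}$ and $B_a:=\{\xi(g)_{o_a}\,g:\xi(g)\text{ has type }a\}$. Note that $0\notin B_a$. Define
\[
F(Z):=1-\sum_{a=1}^\rho\mathbf 1\{Z_{o_a}\in B_a\}+\rho\sum_{\mu\in\mathcal M}\mathbf 1\{\mu(Z)\notin A_\mu\}.
\]
This function has the required form, and $F(0)=1$. At $Z^g$ the second sum vanishes, and the first has exactly one non-zero term, given by the type of $\xi(g)$.

To prove $F\geq0$, we may assume that $\mu(Z)\in A_\mu$ for all $\mu$. Applying this to the coordinates, we can write $Z_v=\sum_{g\in\mathcal G_0}\zeta^g_v\,g$ with $|\mathcal G_0|\leq|V|$. For every $\mu$ we then have $\sum_{g\in\mathcal G_0}\mu(\zeta^g)g\in A_\mu$. By (G1), each $\zeta^g$ is a part of $\xi(g)$, and no $\mu$ is non-zero at two of the $\zeta^g$. By Lemma~\ref{lem:collide}, at most one of them is rooted. Hence $Z_{o_a}\in B_a$ for at most one $a$.
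\end{proof}

\subsection{Lifting by a Random Linear Map}

From now on, $c$ and $C$ denote positive constants which may depend on the pattern, on $\theta$ and on $s$. Let $D$ be a large integer, and put
\[
M:=p^D,\qquad\mathcal X:=(\Fp^D)^V,\qquad\gamma:=\frac1{4(|\mathcal G|+1)}.
\]
For $x\in\mathcal X$ and a matrix $T\in\Fp^{t\times D}$, write $Tx:=(Tx_v)_{v\in V}\in G^V$. In this subsection $x$ and $T$ are independent and uniformly distributed. Our goal is the following statement.

\begin{prop}\label{prop:lift}
Let $D$ be sufficiently large, and suppose that $|S(x,T)-F(Tx)|\leq\gamma$ for all $x$ and $T$. If $S$ is a sum of $R$ non-negative matrices of rank at most $s$, then $R\geq cM^{\rho-\theta}/\log M$.
\end{prop}

We will test $S$ against the function
\[
\Psi(Z):=\sum_{g\in\mathcal G}\mathbf 1\{Z=Z^g\}-\mathbf 1\{Z=0\},
\]
which satisfies $|\Psi|\leq1$. A linear form $u$ on $\Fp^V$ acts on $x\in\mathcal X$ and takes a value in $\Fp^D$. We call a non-empty set $\mathcal A\subset\mathcal X$ \emph{spread} if there is a space $\mathcal U$ of such forms, with $\dim\mathcal U<\rho$, such that
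\begin{itemize}
\item every $u\in\mathcal U$ is constant on $\mathcal A$, and
\item every $u\notin\mathcal U$ takes each value on at most a fraction $M^{-\theta'}$ of $\mathcal A$.
\end{itemize}

\begin{lem}\label{lem:partition}
Every subset of $\mathcal X$ is a disjoint union of spread sets and a remainder of density at most $M^{\theta-\rho}$.
\end{lem}

\begin{proof}
It suffices to find a spread subset in any $\mathcal A$ of density greater than $M^{\theta-\rho}$. Choose $\mathcal U$ of maximal dimension such that its forms are constant on some $\mathcal A'\subset\mathcal A$ with $|\mathcal A'|\geq M^{-\theta'\dim\mathcal U}|\mathcal A|$. The space $\{0\}$ is a candidate. The density of $\mathcal A'$ is at most $M^{-\dim\mathcal U}$, so
\[
M^{-(1-\theta')\dim\mathcal U}>M^{\theta-\rho}=M^{-(1-\theta')\rho}.
\]
Thus $\dim\mathcal U<\rho$, and maximality shows that $\mathcal A'$ is spread.
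\end{proof}

\begin{lem}\label{lem:spread}
For each $\eta>0$ there is a constant $C_\eta$ such that, for every spread set $\mathcal A$, the average of $\Psi(Tx)$ over $x\in\mathcal A$ is at least $-\eta$ for all but a fraction $C_\eta M^{-\rho}$ of the matrices $T$.
\end{lem}

\begin{proof}
Let $\varepsilon^1,\ldots,\varepsilon^q$ be a basis of the subspace $E\subset\Fp^V$ annihilated by $\mathcal U$. Fix $x^*\in\mathcal A$. Each $x\in\mathcal A$ has a unique representation
\[
x_v=x^*_v+\sum_{j=1}^q\varepsilon^j_v\,w_j(x),\qquad w_j(x)\in\Fp^D.
\]
A non-trivial combination $\sum_j\lambda_jw_j(x)$ equals $u(x)-u(x^*)$ for some $u\notin\mathcal U$. For $x$ uniform in $\mathcal A$, it therefore takes each value with probability at most $M^{-\theta'}$.

Let $\nu_T$ be the law of $(Tw_1(x),\ldots,Tw_q(x))\in G^q$ for such an $x$. Its Fourier coefficient at $\chi=(\chi_1,\ldots,\chi_q)\in G^q$ is
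\[
\hat\nu_T(\chi)=\frac1{|\mathcal A|}\sum_{x\in\mathcal A}\exp\Big(\frac{2\pi\mathrm i}p\sum_j\chi_j^\top Tw_j(x)\Big).
\]
Call $\chi$ \emph{large} if $|\hat\nu_T(\chi)|>\eta/2$. This event depends only on the row vectors $\chi_j^\top T$.

Let $\mathcal P\subset G$ be a subspace which does not contain every $\chi_j$, and condition on $(a^\top T)_{a\in\mathcal P}$. Choose $g\in\mathcal P^\perp$ such that the numbers $\lambda_j:=\chi_j^\top g$ are not all zero. Replacing $T$ by $T+gz^\top$, with $z\in\Fp^D$ independent and uniform, preserves the conditional law. Expand $|\hat\nu_T(\chi)|^2$ as a sum over pairs $x,x'\in\mathcal A$ and average over $z$. Only the pairs with $\sum_j\lambda_jw_j(x)=\sum_j\lambda_jw_j(x')$ remain. The conditional second moment is thus at most $M^{-\theta'}$, and $\chi$ is large with conditional probability at most $4\eta^{-2}M^{-\theta'}$.

Let $\mathcal P_T$ be the span of all components of all large $\chi$. If $\dim\mathcal P_T>\kappa=N_0|V|$, we can select $N_0$ large elements in order, each having a component outside the span of the components of its predecessors. We apply the preceding estimate successively and sum over all such sequences. This gives
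\[
\mathbb P(\dim\mathcal P_T>\kappa)\leq|G|^{|V|N_0}\big(4\eta^{-2}M^{-\theta'}\big)^{N_0}\leq C_\eta M^{-\rho}.
\]

Now suppose that $\dim\mathcal P_T\leq\kappa$. Since $\dim\Xi=\rho>\dim\mathcal U$, there is a non-zero $\xi=\sum_j\lambda_j\varepsilon^j$ in $\Xi\cap E$. By (G2), there is $g\in\mathcal G\cap\mathcal P_T^\perp$ with $\xi(g)=\xi$. Translating $\nu_T$ by $(\lambda_1g,\ldots,\lambda_qg)$ corresponds to translating $Tx$ by $Z^g$, and it leaves every large Fourier coefficient unchanged. By Fourier inversion, it changes each point mass by at most $\eta$. Hence the fraction of $x\in\mathcal A$ with $Tx=Z^g$ is at least the fraction with $Tx=0$, minus $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Put $\bar F:=1+\max F$, $\beta_0:=\frac12|G|^{-|V|}$ and $\eta:=\beta_0/(8\bar F)$. We may assume that $R\leq M^\rho$.

If the vectors $x_v$ are linearly independent, then $Tx$ is uniform on $G^V$. This has probability tending to one as $D\to\infty$. By Lemma~\ref{lem:F}, for large $D$,
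\begin{equation}\label{eq:negative}
\E[S(x,T)\Psi(Tx)]\leq|G|^{-|V|}\big(-1+(|\mathcal G|+1)\gamma\big)+o(1)\leq-\beta_0.
\end{equation}

We next approximate the summands of $S$ by sums of matrices of rank one. In each summand, replace by zero all rows whose mean is at most $M^{-\rho-1}$. The entries are at most $\bar F$, so the other rows fall into $O(\log M)$ groups, each with means in an interval $(\beta,2\beta]$.

In each group, choose among its rows a basis of their span with maximal volume. The basis has at most $s$ elements. By Cramer's rule, every row of the group has coordinates in $[-1,1]$. Split the group into at most $C$ subgroups within which each coordinate varies by at most $\eta/(2s)$, and replace every row by a fixed row of its subgroup. The mean absolute change of a row is at most $\eta\beta$, which is less than $\eta$ times its mean.

The result is a matrix
\[
S'(x,T)=\sum_{j=1}^{R'}\mathbf 1_{\mathcal A_j}(x)\,b_j(T),\qquad0\leq b_j\leq\bar F,\qquad R'\leq CR\log M,
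\]
with $\E|S-S'|\leq\eta\bar F+1/M$. In particular, $\E S'\leq3\bar F$.

Decompose each $\mathcal A_j$ by Lemma~\ref{lem:partition}, and apply Lemma~\ref{lem:spread} to the spread pieces. We obtain
\[
\E[\mathbf 1_{\mathcal A_j}(x)b_j(T)\Psi(Tx)]\geq-\eta\,\E[\mathbf 1_{\mathcal A_j}(x)b_j(T)]-\bar FC_\eta M^{-\rho}-\bar FM^{\theta-\rho}.
\]
Summing over $j$ and comparing with \eqref{eq:negative} gives
\[
\beta_0\leq4\eta\bar F+1/M+CR'M^{\theta-\rho}.
\]
Since $4\eta\bar F=\beta_0/2$, the proposition follows.
\end{proof}

\subsection{Realization by Martingales and Portfolios}

We now connect patterns to the book. Take a \emph{window} of dates $\{k_0,\ldots,k_1\}$, and declare some dates after $k_0$ in it to be \emph{frozen}. The other dates of the window are \emph{moving}, and receive the levels $0,\ldots,N$ in order. A frozen date receives the level of the preceding date. A form supported in the window becomes a form in the levels once we identify the variables of equal level. We say that a pattern is \emph{carried} by the window if its forms all arise in this way from forms of $\mathcal L$.

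\begin{lem}\label{lem:portfolio}
Suppose that the pattern is carried by a window, and let $m$ be sufficiently large. There is a choice of $D$ with $M\geq cm^{1-\theta}$, and there are laws $\Q_x\in\mathcal Q$, numbers $\pi(x)\in[1/5,1]$ and portfolios $h_T\in\mathcal F$, with the following properties.
\begin{enumerate}
\item[(i)] $\E^\Q[h_T]\geq0$ for every $\Q\in\mathcal Q$.
\item[(ii)] $F(Tx)\leq\E^{\Q_x}[h_T]/\pi(x)\leq F(Tx)+\gamma/2$.
\item[(iii)] $h_T$ vanishes on paths which are constantly equal to $1$, $x_0$ or $m$ on the window. Under $\Q_x$, the path equals $x_0$ before the window and is constantly $1$ or $m$ after it.
\item[(iv)] $\|h_T\|\leq Cm^2$, and $\|h_T\|\leq C$ if no date is frozen.
\end{enumerate}
\end{lem}

\begin{proof}
The proof has three steps.

\medskip\noindent\emph{Step 1: the martingales.}
Let $\Delta_i:=4^{-i-3}m$, and define
\[
\bar c_\emptyset:=7m/8,\quad\bar c_{v0}:=\bar c_v-\Delta_{|v|},\quad\bar c_{v1}:=\bar c_v+\Delta_{|v|},\quad I_v:=[\bar c_v-2\Delta_{|v|},\bar c_v+2\Delta_{|v|}].
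\]
The intervals of any one level are disjoint and lie in $[27m/32,29m/32]$.

Each $\mu\in\mathcal M$ is obtained by evaluating some form of $\mathcal L$ along some path of the tree. For a coordinate, we use the fixing at the moving date of that level. Fix such a form $\ell_\mu$ for each $\mu$. We choose integers $c_v$ with $|c_v-\bar c_v|\leq\Delta_N/10$ such that, for a constant $\lambda>0$ and every $\mu$, the number $\mu((c_v)_v)$ is at distance at least $\lambda m$ from
\begin{itemize}
\item $\mu'((c_v)_v)$, for every form $\mu'\neq\mu$ obtained from $\ell_\mu$ along another path, and
\item the values of $\ell_\mu$ on the constant paths $1$, $x_0$ and $m$.
\end{itemize}
Each of these boundedly many conditions concerns a non-constant affine function with integer coefficients. It excludes a fraction $O(\lambda+1/m)$ of the choices, so a choice exists for small $\lambda$.

Represent $\Fp$ by $\{0,\ldots,p-1\}$, and encode $a\in\Fp^D$ by $\iota(a):=\sum_{i=1}^Da_iL^{i-1}$. Let $D$ be maximal with $L^D\leq\vartheta m$, where $\vartheta>0$ is a small constant chosen below. By \eqref{eq:base}, $M\geq cm^{1-\theta}$. Define
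\[
\Lambda_v:=c_v+\iota(\Fp^D),\qquad y_v(x):=c_v+\iota(x_v).
\]
For small $\vartheta$, the set $\Lambda_v$ lies within $\Delta_N/5$ of $\bar c_v$.

The \emph{tree martingale} of $x$ starts at $y_\emptyset(x)$ at date $k_0$. It stays constant at frozen dates, and at moving dates it passes from $y_v(x)$ to $y_{v0}(x)$ or $y_{v1}(x)$. Its transition probabilities lie in $[1/4,3/4]$. If $\pi_v(x)$ is the probability that it visits $v$, then
\begin{equation}\label{eq:prob}
\pi_v(x)/\pi_v(0)=1+O(\vartheta)\qquad\text{uniformly in }x.
\end{equation}

Under $\Q_x$, the price waits at $x_0$ and jumps at date $k_0$ to $y_\emptyset(x)$ or to $1$. In the first case, which has probability $\pi(x):=(x_0-1)/(y_\emptyset(x)-1)$, it follows the tree martingale. If $k_1<n$, it then jumps to $1$ or $m$ at date $k_1+1$.

\medskip\noindent\emph{Step 2: the pay-off.}
The integer $\mu(y(x))-\mu(y(0))$ has an expansion in base $L$ with signed digits of absolute value less than $L/2$. Such an expansion is unique, and its digits reduce modulo $p$ to $\mu(x)\in\Fp^D$. Hence $\mu(y(x))$ determines $\mu(Tx)=T\mu(x)$.

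Add the constant $\gamma/4$ to the function $F_\mu$ of the root coordinate, and denote the resulting functions by $\tilde F_\mu$. For each $\mu$, take the option which pays
\[
\tilde F_\mu(\mu(Tx))/\pi_{v(\mu)}(0)\qquad\text{if }\ell_\mu(X)=\mu(y(x))\text{ for some }x\in\mathcal X,
\]
and zero otherwise. Here $v(\mu)$ is the deepest node involved in $\mu$. Let $f_T\in\mathcal F$ be the sum of these options, so that $\|f_T\|\leq C$.

If $\vartheta$ is small compared with $\lambda$, then $f_T$ vanishes on the three constant paths. Moreover, along a tree martingale, the option for $\mu$ is triggered exactly when the path visits $v(\mu)$. The expectation of $f_T$ under the tree martingale of $x$ is therefore
\[
\sum_{\mu\in\mathcal M}\frac{\pi_{v(\mu)}(x)}{\pi_{v(\mu)}(0)}\tilde F_\mu(\mu(Tx))=F(Tx)+\gamma/4+O(\vartheta),
\]
by \eqref{eq:prob}. We fix $\vartheta$ so that the error is at most $\gamma/4$.

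\medskip\noindent\emph{Step 3: the penalty.}
We use vanilla options to control all other martingales. At a date of level $i$, call a price \emph{allowed} if it lies in $\{1,x_0,m\}\cup\bigcup_{|v|=i}\Lambda_v$. Let $W\in\mathcal F$ be the sum of the following terms:
\begin{itemize}
\item $\mathbf 1\{X_j\text{ is not allowed}\}$, for each date $j$ of the window;
\item $X_j^2-X_{j-1}^2$, for each frozen date $j$;
\item $m^{-1}(|X_j-K|-|X_{j-1}-K|)$, for each moving date $j$ of level $i+1\geq1$ and each endpoint $K$ of an interval $I_v$ with $|v|=i$.
\end{itemize}
Under any martingale, each term for date $j$ has non-negative conditional expectation given the earlier prices. For a term of the third kind, this expectation is at least that of $2|X_j-K|/m$ on the event that the step crosses $K$.

Consider a binomial martingale. Call a step from an allowed price \emph{regular} in the following cases. At a frozen date, or from one of $1,x_0,m$, it stays constant. At a moving date, from a point of $\Lambda_v$, it has one atom in $\Lambda_{v0}$ and one in $\Lambda_{v1}$. We claim that for any other step from an allowed price, the terms of $W$ for that date have conditional expectation at least $c$.

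At a frozen date, a non-constant binomial step has variance at least one. Steps from $1$ and $m$ are always constant. It remains to consider a moving date of level $i+1$. Call an atom \emph{exempt} if it lies in $\Lambda_{v0}\cup\Lambda_{v1}$ for a step from $\Lambda_v$, or in $\{1,x_0\}$ for a step from $x_0$. An atom which is not exempt is either not allowed, or lies at least $\Delta_i/2$ beyond a strike $K$ crossed by the step. An irregular step has at most one exempt atom. Such an atom is at distance at least $cm$ from the starting price, so its probability is at most $1/(1+c)$. This proves the claim.

Now condition the binomial martingale on its history up to date $k_0$. If $X_{k_0}$ is allowed and all subsequent steps in the window are regular, then on the window it is one of the three constant paths or a tree martingale. In that case $f_T$ has non-negative conditional expectation. Otherwise $W$ has conditional expectation at least $c$. This is clear if $X_{k_0}$ is not allowed. If it is allowed, a first irregular step is reached with conditional probability at least $4^{-N}$.

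Since $|f_T|\leq C$, the portfolio $h_T:=f_T+C_0W$ satisfies (i) for a sufficiently large constant $C_0$. The penalty $W$ vanishes on the three constant paths and has expectation zero under every tree martingale. This gives (ii) and (iii), and (iv) follows from the definition of $W$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:exact}(b) and~\ref{thm:approx}(b)}

We need a version of the factorization theorem of \cite{Yannakakis,GPT} with no constraint qualification.

\begin{lem}\label{lem:factor}
Suppose that a non-empty set $\mathcal K'$ has a formulation of width $s$ and size $R\geq1$. Consider the matrix with entries $a(f)$, where $f\in\mathcal K'$ and $a$ is an affine function which is non-negative on $\mathcal K'$. This matrix is a sum of $R$ non-negative matrices of rank at most $s+1$.
\end{lem}

\begin{proof}
Let $\mathcal Z$ be the feasible set of the formulation. Replacing each $\mathcal C_r$ by $P_r(\mathcal Z)$ does not change $\mathcal Z$. Affine maps send relative interiors onto relative interiors \cite[Theorem 6.6]{Rockafellar}. So there is a point $z^*$ with $P_r(z^*)\in\operatorname{ri}\mathcal C_r$ for all $r$.

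Regard $a$ as an affine function of $z$. The affine set of all points $(P_1(z),\ldots,P_R(z),a(z))$ does not meet the relatively open convex set $\prod_r\operatorname{ri}\mathcal C_r\times(-\infty,0)$. By \cite[Theorem 11.2]{Rockafellar}, some affine function
\[
(u_1,\ldots,u_R,w)\mapsto\sum_ra_r(u_r)-\lambda w
\]
vanishes on the first set and is positive on the second. Necessarily $\lambda\geq0$, and the point $z^*$ excludes $\lambda=0$.

Normalize $\lambda=1$. Then $a=\sum_ra_r\circ P_r$ and $\sum_r\inf_{\mathcal C_r}a_r\geq0$. By moving constants between the $a_r$, we may assume that each $a_r$ is non-negative on $\mathcal C_r$. Choose a preimage $z_f\in\mathcal Z$ of each $f\in\mathcal K'$. The matrices with entries $a_r(P_r(z_f))$ have the required properties.
\end{proof}

For a pattern of rank $\rho$, we take $\theta:=\min(\delta,1)/(\rho+2)$. With $M$ as in Lemma~\ref{lem:portfolio}, the bound of Proposition~\ref{prop:lift} is then at least
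\begin{equation}\label{eq:exponent}
cm^{(1-\theta)(\rho-2\theta)}\geq cm^{\rho-\delta}.
\end{equation}
Below, we apply the proposition with $s+1$ in place of $s$. We may assume $R\geq1$, after adding a vacuous constraint if necessary.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
We first construct a pattern of rank $\rho_k$ for each date $k$. Take the window with $k_0:=\max(1,k-d)$ and $k_1:=\min(n,k+d)$. It contains the support of every $\ell\in\mathcal L_k$ with $\ell^{<k}\neq0$. Join two dates of $\{k,\ldots,k_1\}$ if one of these forms involves both. Then, for $j=k+1,\ldots,k_1$ in turn, freeze date $j$ and add the edge $\{j-1,j\}$ if these two dates are not yet connected.

The added edges form a tree on the original components. Hence different dates of the same level lie in different original components, and none of our forms involves two of them. Identifying the variables of equal level therefore causes no cancellation and preserves the bound $H$. Let $b$ be the level of $k$, let $J:=\{b,\ldots,N\}$, and let $\mathcal E$ be the set of resulting forms. This is a pattern of rank $\rho_k$ carried by the window. For given $d$ and $H$, only finitely many windows and patterns occur, up to translation of the dates. All constants are therefore uniform in $k$, $n$ and the book.

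Let $\Q^k_x$ and $h^k_T$ be given by Lemma~\ref{lem:portfolio}, so that $-h^k_T\in\mathcal K$. Fix a residue class $\mathcal I\subset\{1,\ldots,n\}$ modulo $2d+1$, and consider the matrix
\[
\E^{\Q^k_x}\big[h^{k'}_T\big],\qquad k,k'\in\mathcal I,
\]
with rows indexed by $(k,x)$ and columns by $(k',T)$. The windows are disjoint, so this matrix is block diagonal by Lemma~\ref{lem:portfolio}(iii).

Suppose that $\mathcal K$ has a formulation of width $s$ and size $R$. By Lemma~\ref{lem:factor}, the matrix is a sum of $R$ non-negative matrices of rank at most $s+1$. Non-negativity forces each summand to be block diagonal, so each has at most $s+1$ non-zero blocks. On the other hand, after its rows are divided by $\pi(x)$, block $k$ satisfies the hypothesis of Proposition~\ref{prop:lift}. By \eqref{eq:exponent}, at least $cm^{\rho_k-\delta}$ summands are non-zero on it. Therefore
\[
(s+1)R\geq c\sum_{k\in\mathcal I}m^{\rho_k-\delta}.
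\]
Averaging over the $2d+1$ residue classes completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Choose $k$ with $\tau_k=\tau$, and take the window $\{1,\ldots,n\}$ with no frozen dates. The date $k$, the set $J_k$ and the forms $\mathcal E_k$ define a pattern of rank $\tau$. Lemma~\ref{lem:portfolio} gives
\[
\Pi(-h_T-\gamma/10)\leq-\gamma/10,\qquad\|h_T+\gamma/10\|\leq C.
\]
For $\epsilon\leq\gamma/(10C)$, every $\epsilon$-accurate set thus contains $-h_T-\gamma/10$. The function $f\mapsto-\E^{\Q_x}[f]$ is non-negative on such a set. The matrix
\[
S(x,T):=\E^{\Q_x}[h_T+\gamma/10]/\pi(x)
\]
is within $\gamma$ of $F(Tx)$. Lemma~\ref{lem:factor}, Proposition~\ref{prop:lift} and \eqref{eq:exponent} now give the bound $cm^{\tau-\delta}$.

For the last assertion, use instead the pattern from the preceding proof at a date which maximizes $\rho_k$. The argument is the same, with the bound $\|h_T\|\leq Cm^2$.
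\end{proof}

\section{Discussion and Conclusion}

For books of calls on linear combinations of the fixings, we have found the exponent of the smallest exact linear program on a uniform mesh. It equals the largest number of independent state variables needed at any date, and it is obtained from the contract terms by a rank computation. Iterated concave envelopes attain it, and convex constraints of bounded dimension cannot lower it.

The two theorems separate two effects of the martingale condition. The first is branching: each past fixing influences several possible futures, which links contracts through copies of their later dates. This effect survives at fixed accuracy and gives the exponent $\tau$. The second is that vanilla options can force the price to stay constant, which links contracts having no common date. This needs high precision and raises the exponent to $\max_k\rho_k$.

Our lower bounds concern one program which handles all portfolios in a book. They do not restrict a program designed for a single pay-off, or the running time of general algorithms. The constants depend strongly on the book, and we do not propose the construction in Theorem~\ref{thm:approx}(a) as a practical method. We leave open whether the loss $m^\delta$ can be removed, and whether semidefinite programs with large blocks can do better. It would also be interesting to find the exponent for non-linear state variables, such as the running maxima in a book of lookback options.

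\end{document}
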